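# Sharp limits on how distributionally robust portfolios and marginal utility prices respond to model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk averse agent trades for one period and guards against all models in a $p$-Wasserstein ball of radius $\delta$, where $1<p\le\infty$. We study how their value, strategy and Davis prices can vary with $\delta$, for utilities defined on $\mathbb R$ and price increments ranging over $\mathbb R^d$. At any two radii at which the agent trades, the value, its derivative and the strategy satisfy one explicit inequality. Conversely, finitely many data which satisfy it strictly, and whose strategies are linearly independent, come from a smooth market. For $p<\infty$, more uncertainty can enlarge the position, but only by a factor below $p$ and with elasticity at most $(p-1)/4$. Both constants are optimal. For $p=\infty$, non-zero strategies at finitely many radii are restricted only through the angles between them. With one auxiliary asset per radius, the Davis prices of finitely many Lipschitz options can also be prescribed, subject only to strict absence of arbitrage.

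## 1. Introduction

An investor who distrusts their model $\mathbb P$ can follow Gilboa and Schmeidler (1989) and judge each strategy by its worst expected utility over a set of alternatives. Obłój and Wiesel (2021) took this set to be the $p$-Wasserstein ball of radius $\delta$ around $\mathbb P$. They differentiated, at $\delta=0$, the value $V(\delta)$, the optimal strategy $\pi^\star_\delta$ and the marginal utility price of Davis (1997). Their formulae depend on both $\mathbb P$ and the utility $u$, and they observed that portfolio weights can change and that prices can move either way. The position itself shrinks in each example in which they compute its sensitivity.

We ask how far this analysis can be taken. What can be said about radii which are not small, without knowing $u$ or $\mathbb P$? We work with utilities on $\mathbb R$ and unrestricted price increments, as specified in Assumption 2.1.

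The answer has two parts. First, the sensitivity formula for $V$ is the limit of an inequality linking any two radii at which the agent trades. Second, no stronger statement holds in general: any finite list of values, sensitivities and linearly independent strategies which satisfies the inequality strictly is produced by some market.

The inequality has concrete consequences. If $p<\infty$ and the agent trades at radii $\delta<\delta'$, then
$$\Big|\pi^\star_{\delta'}-\frac p2\,\pi^\star_\delta\Big|<\frac p2\,|\pi^\star_\delta|,$$
and this ball cannot be replaced by a smaller one. The Wasserstein order is thus the supremum of the factors by which model uncertainty can multiply a position. Increases are not confined to special preferences. For $p<\infty$, every admissible utility exhibits them, for some initial capital, in some trinomial model.

No comparable law governs Davis prices. For $p<\infty$, even with a single asset, any given radius can take the prices of finitely many Lipschitz options from any strictly arbitrage-free vector to any other, in a suitable market.

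Section 2 sets up the problem and section 3 reviews earlier work. Section 4 summarises the results and section 5 illustrates them. Precise statements and proofs follow: section 6 derives the restrictions, section 7 constructs the markets which show that they are sharp, and section 8 treats prices. Appendix A proves the standard facts used in section 2.

## 2. The robust optimal investment and option pricing problems

Fix $p\in(1,\infty]$ and let $1/p+1/q=1$. When $p=\infty$ we read $1/p=0$ and $m^{q-1}=1$ for all $m\ge0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. The vector of discounted price increments is $X\in\mathbb R^d$, with baseline law $\mathbb P$. The ball $B_\delta(\mathbb P)$ consists of the laws of all $Y$ which can be coupled with $X\sim\mathbb P$ so that $\|X-Y\|_p\le\delta$.

### 2.1. Optimal investment

**Assumption 2.1 (Standing Assumption).** A *market* is a triple $(u,\mathbb P,\mathcal A)$ with the following properties.

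1. $u:\mathbb R\to\mathbb R$ is $C^1$, strictly increasing, strictly concave and bounded above.
2. $\mathcal A\subseteq\mathbb R^d$ is non-empty, closed and convex, and $\mathbb P(\langle X,\pi\rangle>0)>0$ for all $\pi\in\mathbb R^d\setminus\{0\}$.
3. If $p<\infty$, then $\mathbb E_{\mathbb P}|X|^p<\infty$ and $u'(w)\le C(1+|w|^{\beta-1})$ for some $C>0$ and $\beta\in[1,p)$. If $p=\infty$, then $\mathbb E_{\mathbb P}[(1+|X|)\,u'(-R(1+|X|))]<\infty$ for all $R>0$.

This is the setting of Obłój and Wiesel (2021) with state space $\mathbb R^d$, and the growth conditions are similar to theirs. The ball $B_\delta(\mathbb P)$ is convex and weakly compact. By item 3, the functions $|X|$, $u(\langle X,\pi\rangle)$ and $u'(\langle X,\pi\rangle)^q$ are uniformly integrable over it, for $\pi$ in bounded sets.

The agent's value is
$$V(\delta)=\sup_{\pi\in\mathcal A}\ \inf_{\tilde{\mathbb P}\in B_\delta(\mathbb P)}\mathbb E_{\tilde{\mathbb P}}[u(\langle X,\pi\rangle)].\tag{2.1}$$
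We call $(X,Y)$ a *saddle pair* at $\delta$ if $X\sim\mathbb P$, $\|X-Y\|_p\le\delta$ and $\sup_{\pi\in\mathcal A}\mathbb E[u(\langle Y,\pi\rangle)]=V(\delta)$.

**Lemma 2.2.** *For each $\delta\ge0$ there is a saddle pair, and (2.1) has a unique maximiser $\pi^\star_\delta$. Both $V$ and $\delta\mapsto\pi^\star_\delta$ are continuous, and $I:=\{\delta:\pi^\star_\delta\ne0\}$ equals $[0,\bar\delta)$ for some $\bar\delta\in[0,\infty]$. For $\delta\in I$ and any saddle pair, put*
$$e_\delta=\pi^\star_\delta/|\pi^\star_\delta|,\qquad m=u'(\langle Y,\pi^\star_\delta\rangle),\qquad M_\delta=\|m\|_q.$$
*Then $\mathbb E[u(\langle Y,\pi^\star_\delta\rangle)]=V(\delta)$ and*
$$X-Y=\delta\,(m/M_\delta)^{q-1}e_\delta,\qquad \mathbb E[m\langle Y,\pi-\pi^\star_\delta\rangle]\le0\quad\text{for all }\pi\in\mathcal A.\tag{2.2}$$

The proof is in Appendix A. Theorem 6.1 shows that $M_\delta$ does not depend on the saddle pair. We write $\pi^\star=\pi^\star_0$.

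### 2.2. Marginal utility price

For a Lipschitz payoff $g$ and a candidate price $c$, let
$$V(\delta,\varepsilon,c)=\sup_{\pi\in\mathcal A}\ \inf_{\tilde{\mathbb P}\in B_\delta(\mathbb P)}\mathbb E_{\tilde{\mathbb P}}\big[u\big(\langle X,\pi\rangle+\varepsilon(g(X)-c)\big)\big].$$
We call $c$ a *robust Davis price* of $g$ at radius $\delta$ if the derivative in $\varepsilon$ exists and vanishes at $\varepsilon=0$. For $c>0$ this agrees with the definition of Obłój and Wiesel (2021), after rescaling $\varepsilon$.

## 3. Comparative statics under model uncertainty

Most general results on the dependence of Wasserstein robust problems on the radius are local. Bartl, Drapeau, Obłój and Wiesel (2021) derived first-order expansions of the value and of the optimiser. Dynamic versions are due to Bartl and Wiesel (2023), Jiang and Obłój (2024) and Sauldubois and Touzi (2024). Sauldubois (2026) obtains expansions of higher order. Each of these describes a given problem near $\delta=0$.

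Global information is available for particular objectives. Some robust problems are exactly norm-penalised versions of the baseline problem, see Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani (2019) and Blanchet, Chen and Zhou (2022). This supports the view of robustness as shrinkage, which also appears in the heuristic of Meng, Cory-Wright and Wiesemann (2026). For relative entropy balls and logarithmic utility in a finite market, Aboussalah (2026) shows that a larger radius acts exactly like higher risk aversion.

The closest structural work is Blanchet, Murthy and Zhang (2022). For convex losses of a linear decision and quadratic transport costs, they reduce nature's problem to a scalar one and study how the worst case for a fixed decision moves with the radius. The first identity in (2.2) and the verification argument in Lemma 7.1 are versions of this known structure, which rests on the duality of Blanchet and Murthy (2019) and Gao and Kleywegt (2023).

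It is also known that demand can move in the unexpected direction. Fishburn and Porter (1976) showed that a better return distribution can reduce the risky holding. Gollier (2011) showed that greater smooth ambiguity aversion can increase it. Our concern is the exact extent of such effects for Wasserstein balls.

Characterising observable behaviour by finitely many inequalities goes back to Afriat (1967). For asset demand, see Green and Srivastava (1986) and Kubler, Selden and Wei (2014). In our problem only the radius varies, and both the utility and the law of returns are unknown. We also borrow from Taylor, Hendrickx and Glineur (2017) the idea of extracting optimal constants from interpolation conditions. Finally, Siorpaes (2016) shows that arbitrage-free prices arise as marginal prices for suitable endowments. We instead prescribe prices at several radii for a single agent.

We know of no earlier bounds on the Wasserstein robust strategy which hold across all utilities and baseline models, and of no characterisation of its possible behaviour.

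## 4. Summary of the main results

### 4.1. An inequality and its converse

Consider data $(\delta_i,\pi_i,V_i,M_i)$ with $\delta_i\ge0$, $\pi_i\ne0$ and $M_i>0$. Put $e_i=\pi_i/|\pi_i|$ and
$$\sigma_{ij}:=V_j-V_i+\delta_jM_j\langle\pi_i,e_j\rangle-\delta_i|\pi_i|M_i\left(\frac1p+\frac1q\Big(\frac{M_j}{M_i}\Big)^q\right).\tag{4.1}$$
A market *realises* the data if
$$\pi^\star_{\delta_i}=\pi_i,\qquad V(\delta_i)=V_i,\qquad V'(\delta_i)=-|\pi_i|M_i\qquad\text{for all }i.$$

Theorem 6.1 shows that realised data satisfy $\sigma_{ij}\ge0$. Theorem 7.3 shows that data with $\sigma_{ij}>0$ for $i\ne j$ and linearly independent $\pi_i$ are realised. One consequence of the inequality is a lower bound on the cost of uncertainty which has no remainder term:
$$V(0)-V(\delta)\ \ge\ \delta\,|V'(0)|\,\frac{|\pi^\star_\delta|}{|\pi^\star|},\qquad\delta\in I.$$

### 4.2. The optimal strategy

Eliminating the values leaves three restrictions on strategies. For $\delta<\delta'$ in $I$,
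$$\langle e_\delta,e_{\delta'}\rangle>\frac{\delta}{\delta'},\qquad \langle\pi^\star_\delta,\pi^\star_{\delta'}\rangle>\frac1p|\pi^\star_{\delta'}|^2.$$
If $p<\infty$, then wherever the derivatives exist,
$$\frac{d\log|\pi^\star_\delta|}{d\log\delta}+\Big|\frac{de_\delta}{d\log\delta}\Big|^2\le\frac{p-1}4.$$
Theorem 6.2 proves the last bound in an integrated form which needs no differentiability. For $p=2$, the position can never double, and doubling the radius raises it by at most the factor $2^{1/4}$. Theorem 7.4 shows that the second and third restrictions are sharp, and that for $p=\infty$ the first is the only one.

### 4.3. Marginal utility prices

Theorem 8.2 adds Davis prices to the data. With $n$ radii and $d$ assets, options on $d-n$ suitable underlyings can be given any strictly arbitrage-free prices at each radius. Theorem 8.3 treats a single asset and the radii $0$ and $\delta$, for $p<\infty$.

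**Remark 4.1 (Scope).** The restrictions hold for every convex constraint set $\mathcal A$, while the constructions use $\mathcal A=\mathbb R^d$. We do not treat smaller state spaces. For $p<\infty$ we do not characterise, in a fixed dimension, all data with linearly dependent strategies, nor the boundary cases $\sigma_{ij}=0$. Our markets are built to be extreme, and a particular utility may obey stronger bounds.

## 5. Examples

### 5.1. Binomial model

Let $p<\infty$, $\mathcal A=\mathbb R$, $\mathbb P(X=-1)=a<1/2$ and $\mathbb P(X=1)=1-a$. Take $u(w)=\min(w,1)$. This utility is only a limit of admissible ones and no later proof relies on the example, but it shows the mechanism in closed form.

At $\delta=0$ the agent holds $\pi^\star=1$, which is just enough to reach the target in the good state. For $z\in(0,1-2a)$ put
$$\alpha=\frac{2a}{1-z},\qquad\delta=z\alpha^{1/p},\qquad\pi=\frac1{1-z/q}.$$
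Let nature lower by $z$ the state $-1$ and mass $\alpha-a$ of the state $1$. This uses exactly the budget $\delta$. Each resulting point $y$, moved or not, minimises $u(\pi y)+\pi|x-y|^p/(pz^{p-1})$ for its starting point $x$. The new model is therefore a worst case for $\pi$.

In this model marginal utility equals $1$ on the moved mass and $0$ elsewhere, and the moved mass has mean zero. So $\pi$ is optimal against it, and we have a saddle point with $V(\delta)=1-\alpha$ and $M_\delta=\alpha^{1/q}$. Substitution gives $\sigma_{ij}=0$ for every pair of such radii.

As $\delta$ grows from $0$ to $\mathbb E_{\mathbb P}[X]$, the position *increases* from $1$ to $p/(1+2a(p-1))$. This tends to $p$ as $a\to0$. The elasticity is
$$\frac{d\log\pi}{d\log\delta}=\frac{z(1-z)}{q(1-z/q)^2},$$
which equals $(p-1)/4$ at $z=p/(p+1)$, a value in range for small $a$. The agent buys more because nature pushes good outcomes below the target.

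### 5.2. Two assets

Let $p=2$ and $\pi^\star=(1,0)$. Every non-zero robust strategy lies in the open unit disc centred at $(1,0)$. By Theorem 7.4, for any $\delta>0$, each point of this disc off the horizontal axis equals $\pi^\star_\delta$ in some market. For instance, $(1.8,0.5)$ is possible and $(1.8,0.7)$ is not.

Now let $p=\infty$ and $\delta_j=\exp(j/n)$ for $j=0,\dots,n$. For large $n$, Theorem 7.4 allows the strategies to alternate between two directions at angle $n^{-1/2}$, with arbitrary lengths. The weights then turn through a total angle of at least $\sqrt n$ over a fixed range of radii.

## 6. Restrictions on robust expected utility maximisation

### 6.1. The value function

**Theorem 6.1.** *In any market, let $\delta_1,\delta_2\in I$, in either order, and put $\pi_i=\pi^\star_{\delta_i}$, $V_i=V(\delta_i)$ and $M_i=M_{\delta_i}$. Then $\sigma_{12}\ge0$. The number $M_\delta$ does not depend on the saddle pair, and for $\delta<\delta'$ in $I$,*
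$$(\delta'-\delta)\,|\pi^\star_{\delta'}|\,M_\delta\ \le\ V(\delta)-V(\delta')\ \le\ (\delta'-\delta)\,|\pi^\star_\delta|\,M_{\delta'}.\tag{6.1}$$
*Moreover $V$ is $C^1$ on $I$, with $V'(\delta)=-|\pi^\star_\delta|M_\delta$.*

At $\delta=0$ the last formula is that of Obłój and Wiesel (2021, Theorem 6.2).

*Proof.* Fix a saddle pair at each radius and use it to define $M_i$.

*Step 1.* We claim that for any $X'\sim\mathbb P$ and any $Z\ge0$ in $L^q$ on the same space,
$$\mathbb E\big[u\big(\langle X',\pi_1\rangle-\delta_1|\pi_1|Z^{q-1}\big)\big]\ge V_1-\frac{\delta_1|\pi_1|M_1}{p}\big(\mathbb E[Z^q]-1\big).\tag{6.2}$$
If $\delta_1=0$ or $p=\infty$, this holds by the definition of $V_1$. Otherwise, for $b\ge0$, let $\phi(b)$ be the worst expected utility of $\pi_1$ over the ball of radius $\delta_1b^{1/p}$. Mixing couplings shows that $\phi$ is convex. If $(X,Y)$ is the saddle pair at $\delta_1$, then
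$$\phi(b)\le\mathbb E\big[u\big(\langle X-b^{1/p}(X-Y),\pi_1\rangle\big)\big],$$
with equality at $b=1$. By (2.2), the right side has derivative $-\delta_1|\pi_1|M_1/p$ there. A convex function touched from above at an interior point by a differentiable function has the same derivative at that point. Hence $\phi(b)\ge V_1-\delta_1|\pi_1|M_1(b-1)/p$. Taking $b=\mathbb E[(Z^{q-1})^p]=\mathbb E[Z^q]$ proves (6.2).

*Step 2.* Now let $(X,Y)$ and $m$ belong to the radius $\delta_2$. Put $\rho=M_2/M_1$ and $Z=m/M_1$, so that $\mathbb E[Z^q]=\rho^q$ and $\mathbb E[mZ^{q-1}]=M_1\rho^q$. Bounding $u$ by its tangent at $\langle Y,\pi_2\rangle$ and using (2.2),
$$\begin{aligned}\mathbb E\big[u\big(\langle X,\pi_1\rangle-\delta_1|\pi_1|Z^{q-1}\big)\big]&\le V_2+\mathbb E[m\langle X-Y,\pi_1\rangle]+\mathbb E[m\langle Y,\pi_1-\pi_2\rangle]-\delta_1|\pi_1|M_1\rho^q\\&\le V_2+\delta_2M_2\langle\pi_1,e_2\rangle-\delta_1|\pi_1|M_1\rho^q.\end{aligned}$$
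Together with (6.2), this gives $\sigma_{12}\ge0$.

*Step 3.* Young's inequality states that $1/p+\rho^q/q\ge\rho$, with equality for $p<\infty$ only at $\rho=1$. Applying Step 2 to two saddle pairs at the same positive radius therefore gives $M_1=M_2$ when $p<\infty$. If $p=\infty$ or $\delta=0$, then (2.2) already determines $Y$ from $X$. Next, Young's inequality and $\langle e_1,e_2\rangle\le1$ turn $\sigma_{12}\ge0$ and $\sigma_{21}\ge0$ into (6.1).

Finally, let $\delta_n\to\delta$ in $I$, with saddle pairs $(X_n,Y_n)$. By uniform integrability and continuity of $V$, every weak limit point of their laws is the law of a saddle pair at $\delta$. Since $\pi^\star_{\delta_n}\to\pi^\star_\delta$, uniform integrability also gives $M_{\delta_n}\to M_\delta$. The formula for $V'$ and its continuity now follow from (6.1). ∎

### 6.2. The optimising strategy

**Theorem 6.2.** *In any market, let $\delta<\delta'$ belong to $I$. Then:*

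1. *$\langle e_\delta,e_{\delta'}\rangle>\delta/\delta'$.*
2. *$\langle\pi^\star_\delta,\pi^\star_{\delta'}\rangle>\frac1p|\pi^\star_{\delta'}|^2$. In particular $|\pi^\star_{\delta'}|<p|\pi^\star_\delta|$ if $p<\infty$.*
3. *Suppose $p<\infty$ and $\delta>0$. Let $L=\log(\delta'/\delta)$ and let $\Theta$ be the length of the curve $(e_r)_{\delta\le r\le\delta'}$ on the unit sphere. Then*
$$\log\frac{|\pi^\star_{\delta'}|}{|\pi^\star_\delta|}+\frac{\Theta^2}{L}\le\frac{p-1}4\,L.$$

*Proof.* *Step 1.* Take $\delta_1=\delta$ and $\delta_2=\delta'$. Let $s=\delta_1/\delta_2$, $k=|\pi_2|/|\pi_1|$ and $\rho=M_2/M_1$, and let $\theta$ be the angle between $\pi_1$ and $\pi_2$. Put
$$h(\rho)=\frac1{p\rho}+\frac{\rho^{q-1}}q\ge1.$$
The values cancel in the sum of the two inequalities, which reads
$$0\le\frac{\sigma_{12}+\sigma_{21}}{\delta_2|\pi_1|M_1}=\rho\big(\cos\theta-s\,h(\rho)\big)-k\big(h(1/\rho)-s\cos\theta\big).\tag{6.3}$$
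The last bracket is positive because $s<1$. Hence $\cos\theta>s\,h(\rho)\ge s$, which is item 1.

Since $h(\rho)h(1/\rho)\ge1\ge\cos^2\theta$, we also have
$$k\le\rho\,\frac{\cos\theta-s\,h(\rho)}{h(1/\rho)-s\cos\theta}\le\frac{\rho\cos\theta}{h(1/\rho)}=\frac{\cos\theta}{1/p+\rho^{-q}/q}.$$
Thus $k/p<\cos\theta$, which is item 2.

*Step 2.* Let $p<\infty$, $s=\exp(-L)$ and $x=\log\rho$. Rewrite (6.3) as
$$\log k\le x+\log\frac{1-s-A}{1-s+B},\tag{6.4}$$
where
$$A=1-\cos\theta+s\,(h(\rho)-1),\qquad B=h(1/\rho)-1+s\,(1-\cos\theta).$$
The inequality $\cos\theta>s\,h(\rho)$ gives $A<1-s$. It also forces $x,\theta\to0$ as $L\to0$, at a rate depending only on $p$. Moreover $h(\rho^{\pm1})=1+\frac{q-1}2x^2+O(|x|^3)$.

Fix $\eta\in(0,1)$. For $L$ below a threshold depending only on $p$ and $\eta$, it follows that
$$\frac{\min(A,B)}{1-s}\ge D:=(1-\eta)\frac{(q-1)x^2+\theta^2}{2L}.$$
Then $D<1$, and (6.4) gives $\log k\le x+\log\frac{1-D}{1+D}\le x-2D$. Maximising over $x$ and using $1/(q-1)=p-1$,
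$$\log k+(1-\eta)\frac{\theta^2}L\le\frac{(p-1)L}{4(1-\eta)}.$$

For general $L$, apply this bound on each interval of a sufficiently fine partition of $[\delta,\delta']$ and add the results. By Cauchy–Schwarz, $\sum_l\theta_l^2/L_l\ge(\sum_l\theta_l)^2/L$. The supremum of $\sum_l\theta_l$ over such partitions is $\Theta$. Letting $\eta\to0$ proves item 3. ∎

## 7. Markets with prescribed behaviour

From now on $\mathcal A=\mathbb R^d$. We call a market *smooth* if $u\in C^\infty$, $u'$ is bounded, $u''<0$, and $\mathbb P$ is a finite mixture of non-degenerate normal laws.

The constructions rest on one observation. Once the utility, the strategies and nature's Lagrange multipliers are fixed, the optimality conditions are linear in $\mathbb P$.

### 7.1. Verification and smoothing

Let $t\ge0$ and $W\in\mathbb R$. If $p<\infty$ and $t>0$, a *response* to $W$ is a minimiser $w$ of
$$u(w)+\frac{|W-w|^p}{p\,t^{p-1}}.$$
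If $p=\infty$ or $t=0$, the response is $w=W-t$. When $u$ is differentiable at $w$ and $m=u'(w)$, we have $w=W-tm^{q-1}$ in all cases.

Strict convexity of $|\cdot|^p$ implies that every response to $W$ is at most every response to $W'>W$. The response is therefore unique for all but countably many $W$, and any selection is measurable.

Given $\pi\ne0$ and $x\in\mathbb R^d$, select a response $w$ to $\langle\pi,x\rangle$ and set
$$m(x)=u'(w),\qquad y(x)=x-t\,m(x)^{q-1}\frac{\pi}{|\pi|^2}.\tag{7.1}$$
Then $\langle\pi,y(x)\rangle=w$.

**Lemma 7.1.** *Consider a market in which $m(X)$ is bounded and $\mathbb E_{\mathbb P}[m(X)y(X)]=0$. Put $M=\|m(X)\|_q$ and $\delta=tM^{q-1}/|\pi|$. Then*
$$\pi^\star_\delta=\pi,\qquad M_\delta=M,\qquad V(\delta)=\mathbb E_{\mathbb P}[u(\langle\pi,y(X)\rangle)].$$
*If $\mathbb P$ has a density, the law of $y(X)$ is the only worst case for $\pi$ in $B_\delta(\mathbb P)$.*

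*Proof.* By (7.1), $\|X-y(X)\|_p=\delta$. Let $\|X-Y'\|_p\le\delta$. If $p<\infty$ and $t>0$, then with $\lambda=|\pi|^p/(pt^{p-1})$,
$$u(\langle\pi,Y'\rangle)+\lambda|X-Y'|^p\ge u(\langle\pi,y(X)\rangle)+\lambda|X-y(X)|^p.$$
Taking expectations shows that $y(X)$ is a worst case for $\pi$. If $Y'$ is another, then almost surely $X-Y'$ is parallel to $\pi$ and $\langle\pi,Y'\rangle$ is a response. When $\mathbb P$ has a density this forces $Y'=y(X)$. For $p=\infty$ or $t=0$, both conclusions follow from strict monotonicity of $u$.

The condition $\mathbb E_{\mathbb P}[my]=0$ and concavity make $\pi$ optimal under the law of $y(X)$. Hence $(X,y(X))$ is a saddle pair and $\pi=\pi^\star_\delta$. ∎

It is easier to design markets with a piecewise linear utility
$$\bar u(w)=\min_l(\kappa_l+\mu_lw),$$
with finitely many distinct slopes in $[0,1]$, including $0$ and $1$. Call $W$ *regular for $t$* if
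$$l\mapsto\kappa_l+\mu_lW-t\mu_l^q/q\tag{7.2}$$
has a unique minimiser $l$. Minimising over $w$ for each affine piece separately shows that the response is then unique and equals $W-t\mu_l^{q-1}$. Near that point $\bar u$ is affine with slope $m=\mu_l$.

Fix pairs $(\pi_j,t_j)$, $j\le n$, and let $m_j,y_j$ be the corresponding maps (7.1). Call $x$ *regular* if each $\langle\pi_j,x\rangle$ is regular for $t_j$. A *moment map* $\Psi^u(x)$ is a finite vector whose entries have one of the forms
$$m_j^q,\qquad u(\langle\pi_j,y_j\rangle),\qquad m_jf(y_j)\quad\text{with }f\text{ Lipschitz}.$$
Let $\mathcal C(\bar u)$ be the convex hull of $\{\Psi^{\bar u}(x):x\text{ regular}\}$.

We use the following elementary fact twice.

**(C)** Let $C_\tau$, $\tau>0$, be convex subsets of a Euclidean space. If every point near $z$ is a limit of points of $C_\tau$ as $\tau\downarrow0$, then $z$ is interior to $C_\tau$ for small $\tau$.

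To see this, approximate the vertices of a small simplex centred at $z$.

**Lemma 7.2.** *If $z$ is an interior point of $\mathcal C(\bar u)$, then there is a smooth market with $\mathbb E_{\mathbb P}[\Psi^u(X)]=z$.*

*Proof.* Let $u_\tau$ be the convolution of $\bar u$ with $\mathcal N(0,\tau^2)$. It is smooth and bounded above, with $0<u_\tau'<1$ and $u_\tau''<0$. As $\tau\downarrow0$, we have $u_\tau\to\bar u$ uniformly, and $u'_\tau\to\bar u'$ locally uniformly away from the kinks.

Let $x_\tau\to x$ with $x$ regular. The responses for $u_\tau$ lie within $t_j$ of $\langle\pi_j,x_\tau\rangle$, and their limit points are responses for $\bar u$. Hence $\Psi^{u_\tau}(x_\tau)\to\Psi^{\bar u}(x)$. Also $|\Psi^{u_\tau}(x)|\le C(1+|x|)$ for all $x$ and all $\tau\le1$. For a standard normal vector $G$, dominated convergence gives
$$\mathbb E[\Psi^{u_\tau}(x+\tau G)]\to\Psi^{\bar u}(x).$$

Let $C_\tau$ be the convex set of all vectors $\mathbb E_{\mathbb P}[\Psi^{u_\tau}]$, where $\mathbb P$ is a finite mixture of non-degenerate normal laws. Every point of $\mathcal C(\bar u)$ is a limit of points of $C_\tau$, so (C) applies. ∎

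### 7.2. The converse to Theorem 6.1

**Theorem 7.3.** *Let $0\le\delta_1<\dots<\delta_n$, let $\pi_1,\dots,\pi_n\in\mathbb R^d$ be linearly independent, and let $V_i\in\mathbb R$ and $M_i>0$. If $\sigma_{ij}>0$ for all $i\ne j$, then a smooth market realises these data.*

*Proof.* *Step 1: Normalisation.* Put
$$N_j=M_j^q,\quad t_j=\delta_j|\pi_j|M_j^{1-q},\quad\gamma_{ij}=\frac{\langle\pi_i,\pi_j\rangle}{|\pi_j|^2},\quad v_j=-V_j,\quad\ell_j=-V_j-\frac{t_jN_j}p.$$
Since $t_jN_j=\delta_j|\pi_j|M_j$, definition (4.1) becomes
$$\sigma_{ij}=\ell_i-v_j+N_j\,(t_j\gamma_{ij}-t_i/q)\qquad\text{for all }i,j,\tag{7.3}$$
and $\sigma_{jj}=0$.

Replacing $u$ by $\lambda u+b$, with $\lambda>0$, preserves strategies, changes $(V_j,M_j)$ into $(\lambda V_j+b,\lambda M_j)$ and multiplies $\sigma_{ij}$ by $\lambda$. After a shift and then a scaling, we may therefore assume that
$$v_j>0,\qquad\ell_j>0,\qquad\sum_j(N_j+v_j)<1.$$
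For the same reason it suffices to match the values up to a common additive constant.

Write $W_i=\langle\pi_i,x\rangle$. Choose a linear map $\xi:\mathbb R^d\to\mathbb R^{d-n}$ such that $(W_1,\dots,W_n,\xi)$ are coordinates on $\mathbb R^d$. If $d=n$, omit $\xi$ throughout. Take the moment map and target
$$\Psi=\big(m_j^q,\ u(\langle\pi_j,y_j\rangle),\ m_j\langle\pi_i,y_j\rangle,\ m_j\xi(y_j)\big)_{i,j},\qquad z=\Big(N_j,\ V_j-\sum_lN_l,\ 0,\ 0\Big)_{i,j}.$$
If $\mathbb E_{\mathbb P}[\Psi]=z$ in a smooth market, then $\mathbb E_{\mathbb P}[m_jy_j]=0$ and $\|m_j\|_q=M_j$ for each $j$, and Lemma 7.1 gives the theorem. By Lemma 7.2, it remains to find $\bar u$ such that $z$ is interior to $\mathcal C(\bar u)$.

*Step 2: A discrete model.* Let $\bar u_\varepsilon(w)=\min(w,\varepsilon w,1)-1$ and
$$a_i=\frac{t_i}q\,\frac{1-\varepsilon^q}{1-\varepsilon},\qquad b_i=\frac1\varepsilon+\frac{t_i}q\,\varepsilon^{q-1}.$$
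For small $\varepsilon$, (7.2) gives
$$m_i=1\ \text{ if }W_i<a_i,\qquad m_i=\varepsilon\ \text{ if }a_i<W_i<b_i,\qquad m_i=0\ \text{ if }W_i>b_i.$$
Note that $a_i\to t_i/q$ and $\varepsilon b_i\to1$ as $\varepsilon\downarrow0$.

Take any positive parameters $N'_j,v'_j,\ell'_j$ and $\sigma'_{ij}$, $i\ne j$, with $\sum_j(N'_j+v'_j)<1$. Put $\sigma'_{jj}=0$ and take any $\zeta_j\in\mathbb R^{d-n}$. For each $j$ place three atoms as follows.

| Atom | Mass | $W_j$ | $W_i$ for $i\ne j$ | $m_j$ | $m_i$ for $i\ne j$ |
|---|---|---|---|---|---|
| main $j$ | $N'_j$ | $a_j-\varepsilon$ | $a_i+\sigma'_{ij}/N'_j$ | $1$ | $\varepsilon$ |
| gain $j$ | $v'_j$ | $b_j-1$ | $b_i+1$ | $\varepsilon$ | $0$ |
| crash $j$ | $\varepsilon\ell'_j$ | $-1/\varepsilon$ | $-1$ | $1$ | $1$ |

Place the remaining mass at a point with $W_i=b_i+1$ for all $i$, where $\Psi=0$. At main atom $j$ set $\xi(x)=\zeta_j+t_j\xi(\pi_j)/|\pi_j|^2$, so that $\xi(y_j)=\zeta_j$. At all other atoms set $\xi(x)=0$. For small $\varepsilon$ this defines a probability measure on regular points.

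As $\varepsilon\downarrow0$,
$$\begin{aligned}\mathbb E[m_j^q]&\to N'_j,\\ \mathbb E[\bar u_\varepsilon(\langle\pi_j,y_j\rangle)]&\to-\frac{t_jN'_j}p-\ell'_j-\sum_lN'_l,\\ \mathbb E[m_j\langle\pi_i,y_j\rangle]&\to\sigma'_{ij}+v'_j-\ell'_i-N'_j\,(t_j\gamma_{ij}-t_i/q),\\ \mathbb E[m_j\xi(y_j)]&\to N'_j\zeta_j.\end{aligned}\tag{7.4}$$
We check these limits in turn.

- In the first and fourth lines only main atom $j$ contributes.
- In the second line, main atom $j$ contributes $N'_j(t_j/q-t_j-1)$, each other main atom $l$ contributes $-N'_l$, and crash atom $j$ contributes $-\ell'_j$.
- For the third line, write $m_j\langle\pi_i,y_j\rangle=m_jW_i-t_j\gamma_{ij}m_j^q$. To $\mathbb E[m_jW_i]$, main atom $j$ contributes $N'_jt_i/q+\sigma'_{ij}$, gain atom $j$ contributes $v'_j$, and crash atom $i$ contributes $-\ell'_i$.

All other contributions vanish in the limit.

*Step 3: Reaching a neighbourhood of $z$.* Suppose the primed parameters equal the unprimed ones and $\zeta_j=0$. Then (7.3) shows that the limit in (7.4) is $z$.

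For any $z'$ near $z$, we can make this limit equal to $z'$. The first line determines $N'_j$ and the second then determines $\ell'_j$. The third determines $v'_j$ when $i=j$, and then $\sigma'_{ij}$ when $i\ne j$. The fourth determines $\zeta_j$. The solution is continuous in $z'$, so the strict inequalities required of the parameters persist.

Thus every point near $z$ is a limit of points of $\mathcal C(\bar u_\varepsilon)$. By (C), $z$ is interior to $\mathcal C(\bar u_\varepsilon)$ for small $\varepsilon$. ∎

### 7.3. Sharpness of the bounds on strategies

**Theorem 7.4.** *The following hold, and the markets asserted to exist can be taken smooth.*

1. *Let $n\ge2$. Linearly independent vectors $\pi_1,\dots,\pi_n$ are the optimal strategies of some market at some radii $0=\delta_1<\dots<\delta_n$ if and only if $\langle\pi_i,\pi_j\rangle>\frac1p|\pi_j|^2$ for all $i<j$. The radius $\delta_n>0$ can be prescribed.*
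2. *Let $p<\infty$, $a\in\mathbb R$ and $\omega>0$, with $a+\omega^2<(p-1)/4$. Whenever $L=\log(\delta_2/\delta_1)>0$ is small enough, there is a two-asset market in which $\log(|\pi^\star_{\delta_2}|/|\pi^\star_{\delta_1}|)=aL$ and the angle between these strategies is $\omega L$.*
3. *Let $p=\infty$, $d\ge1$ and $0\le\delta_1<\dots<\delta_n$. Non-zero vectors $\pi_1,\dots,\pi_n\in\mathbb R^d$ are the optimal strategies of some market at these radii if and only if $\langle e_i,e_j\rangle>\delta_i/\delta_j$ for all $i<j$.*

Item 3 needs no independence. With one asset and $p=\infty$, any positive numbers can be the positions at any given finite set of radii.

*Proof.* Necessity in items 1 and 3 is Theorem 6.2.

*Item 1.* Start from $(\delta_1,V_1,M_1)=(0,0,1)$ and suppose the data for $i<j$ have been chosen. Pick $v$ with
$$|\pi_j|/p<v<\min_{i<j}\langle\pi_i,e_j\rangle.$$
Take $M_j$ so large that $|\pi_j|\big(\frac1p+\frac1q(M_i/M_j)^q\big)<v$ for all $i<j$, and put $V_j=-\delta_jM_jv$. Then $\sigma_{ij}$ and $\sigma_{ji}$ are affine in $\delta_j$ with positive slopes, so they are positive for large $\delta_j$. Multiplying all radii and values by a common positive factor preserves these signs and lets us prescribe $\delta_n$. Now apply Theorem 7.3.

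*Item 2.* In the notation of (6.4), take $\log k=aL$, $\theta=\omega L$ and $x=(p-1)L/2$. The right side of (6.4) equals
$$x-\frac{(q-1)x^2+\theta^2}L+O(L^2)=\Big(\frac{p-1}4-\omega^2\Big)L+O(L^2).$$
For small $L$ this exceeds $\log k$, so $\sigma_{12}+\sigma_{21}>0$ by the identity in (6.3). A suitable choice of $V_2-V_1$ makes both terms positive, and Theorem 7.3 applies.

*Item 3.* Put $t_j=\delta_j|\pi_j|$, so that $y_j(x)=x-\delta_je_j$. Take $\Psi=(m_jy_j)_{j\le n}$ and $\bar u(w)=\min(w,\eta)$, where
$$0<\eta<|\pi_i|\big(\delta_j\langle e_i,e_j\rangle-\delta_i\big)\qquad\text{for all }i<j.$$
Then $m_i(x)=1$ if $\langle\pi_i,x\rangle<t_i+\eta$, and $m_i(x)=0$ if $\langle\pi_i,x\rangle>t_i+\eta$. All points near $\delta_je_j$ are therefore regular, with $m_i=0$ for $i<j$ and $m_i=1$ for $i\ge j$.

Suppose $0$ is not interior to $\mathcal C(\bar u)$. By separation, there are $h_1,\dots,h_n\in\mathbb R^d$, not all zero, with $\sum_im_i\langle h_i,y_i\rangle\ge0$ at every regular point. Let $j$ be the largest index with $h_j\ne0$. Near $\delta_je_j$ the sum equals $\langle h_j,x-\delta_je_j\rangle$, which takes negative values. This is a contradiction, and Lemmas 7.2 and 7.1 finish the proof. ∎

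### 7.4. A given utility function

So far we have chosen the utility. The next result takes it as given. Since $p/\beta>1$, it shows that for $p<\infty$ no admissible utility always shrinks the position. If $u'$ is bounded, the factor $p$ is already optimal for that one utility.

**Theorem 7.5.** *Let $p<\infty$ and let $u$ satisfy Assumption 2.1 with exponent $\beta$. For every $k\in(0,p/\beta)$ and $\delta>0$, there are an initial capital $w_0\in\mathbb R$ and a one-asset model with three states such that, for the utility $u(w_0+\cdot)$, we have $\pi^\star_\delta=k\pi^\star>0$.*

*Proof.* Choose $\beta'\in(\beta,p)$ and $\gamma>\beta'/(p-\beta')$ with $k<1+1/\gamma$. Below, constants do not depend on the scale $a$.

*Step 1: Choice of scale.* Let $F(s)=u(0)-u(-s)$, which is convex and increasing with $F(0)=0$. For $a\ge1$ put
$$G(a)=\max_{s\ge0}\frac{F(s)}{(s+a)^p}.$$
This function is positive and continuous, and $G(a)\le Ca^{\beta-p}$. Hence $H(a)=a^{p-\beta'}G(a)$ tends to zero. There are thus arbitrarily large $a$ with $H(b)\le H(a)$ for all $b\ge a$. Fix such an $a$, and let $s^*$ attain the maximum in $G(a)$.

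On $[a,\infty)$, the function $b\mapsto b^{p-\beta'}F(s^*)/(s^*+b)^p$ is at most $H(b)$, so it is largest at $b=a$. Differentiating there gives the first bound below. The second follows from $F(s)\le(2s)^pG(s)$:
$$s^*\le\frac{\beta'}{p-\beta'}\,a,\qquad F(s)\le2^pG(a)\,a^{p-\beta'}s^{\beta'}\quad\text{for }s\ge a.\tag{7.5}$$

*Step 2: Three states.* Put $w_0=-\gamma a$, $\pi_2=(1+\gamma)a$, $\pi_1=\pi_2/k$ and $t_1=0$. Define $t_2$ by $1/(pt_2^{p-1})=G(a)$. Then $y_1(x)=x$ and $m_1(x)=u'(w_0+\pi_1x)$.

Write total wealth as $-s$. A response to $\pi_2x$ corresponds to a maximiser $s$ of $F(s)-G(a)|s+w_0+\pi_2x|^p$, and then
$$m_2(x)=F'(s)=pG(a)(s+w_0+\pi_2x)^{p-1},\qquad y_2(x)=(\gamma a-s)/\pi_2.$$

At $x=1$ the objective is $F(s)-G(a)|s+a|^p$. It is non-positive and vanishes at $s^*$, so we select $s^*$. Thus $m_2(1)=F'(s^*)\ge u'(0)$. By (7.5), $y_2(1)$ is bounded below by a positive constant. Meanwhile $w_0+\pi_1\to\infty$ as $a\to\infty$, so $m_1(1)\to0$. Therefore
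$$m_2(1)y_2(1)/m_1(1)\to\infty.\tag{7.6}$$

At $x=-1$ any maximiser satisfies $s>(1+2\gamma)a$ and $G(a)(s-(1+2\gamma)a)^p\le F(s)$. By (7.5), $s\le Ca$, so $|m_2(-1)y_2(-1)|\le CG(a)a^{p-1}$. On the other hand,
$$m_1(-1)=F'(\gamma a+\pi_1)\ge F'(s^*)\ge pG(a)a^{p-1}.$$
Therefore
$$|m_2(-1)y_2(-1)|/m_1(-1)\le C.\tag{7.7}$$

At $x=0$ we have $y_1(0)=0$ and $m_2(0)y_2(0)<0$.

*Step 3: Weights.* Give the states $\pm1$ the weights $1/m_1(\pm1)$. The weighted sum of $m_1y_1$ is then zero. For large $a$, (7.6) and (7.7) show that the weighted sum of $m_2y_2$ is positive. A suitable positive weight at $0$ cancels the second sum and leaves the first unchanged.

After normalising the weights, Lemma 7.1 gives $\pi^\star=\pi_1$ and $\pi^\star_{\delta'}=\pi_2$ for some $\delta'>0$. Multiplying $X$ by $\delta/\delta'$ changes the radius to $\delta$ and preserves the ratio of the strategies. ∎

The initial capital produced by this proof is large and negative. It places the agent where $u$ has its polynomial growth.

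## 8. Marginal utility prices

We first confirm that, in our smooth markets, the Davis price exists and is given by the formula of Obłój and Wiesel (2021, Theorem 7.8).

**Lemma 8.1.** *Suppose the hypotheses of Lemma 7.1 hold in a smooth market. Then every Lipschitz payoff $g$ has a unique robust Davis price at radius $\delta$, namely $\mathbb E_{\mathbb P}[m\,g(y)]/\mathbb E_{\mathbb P}[m]$.*

*Proof.* Put $\tilde g=g-c$. Let nature play $y(X)$. Concavity and $\mathbb E_{\mathbb P}[my]=0$ give
$$V(\delta,\varepsilon,c)\le V(\delta)+\varepsilon\,\mathbb E_{\mathbb P}[m\,\tilde g(y)].$$

Now let the agent play $\pi$, and let $\mathbb P_\varepsilon$ minimise the expectation of $u(\langle X,\pi\rangle+\varepsilon\tilde g(X))$ over the ball. Concavity gives
$$V(\delta,\varepsilon,c)\ge V(\delta)+\varepsilon\,\mathbb E_{\mathbb P_\varepsilon}\big[u'(\langle X,\pi\rangle+\varepsilon\tilde g(X))\,\tilde g(X)\big].$$
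Since $u$ is Lipschitz, $\mathbb E_{\mathbb P_\varepsilon}[u(\langle X,\pi\rangle)]\to V(\delta)$ as $\varepsilon\to0$. Every weak limit point of $\mathbb P_\varepsilon$ is thus a worst case for $\pi$, and so equals the law of $y(X)$. By uniform integrability, the last expectation tends to $\mathbb E_{\mathbb P}[m\,\tilde g(y)]$.

The derivative at $\varepsilon=0$ therefore exists and equals $\mathbb E_{\mathbb P}[m(g(y)-c)]$. ∎

Let $g$ now be an $\mathbb R^K$-valued Lipschitz function, listing $K$ payoffs. We call $c\in\mathbb R^K$ *strictly arbitrage-free* if $(0,c)$ is interior to the convex hull of the graph of $g$. This is the usual condition for non-redundant options. For a single call, it says that the price exceeds the intrinsic value.

**Theorem 8.2.** *Take data as in Theorem 7.3 with $d>n$. Let $\xi:\mathbb R^d\to\mathbb R^{d-n}$ be any linear map such that $x\mapsto(\langle\pi_1,x\rangle,\dots,\langle\pi_n,x\rangle,\xi(x))$ is invertible. Let $g:\mathbb R^{d-n}\to\mathbb R^K$ be Lipschitz, and let $c_1,\dots,c_n$ be strictly arbitrage-free. Then some smooth market realises the data and gives the options $g(\xi(X))$ the robust Davis prices $c_j$ at radius $\delta_j$, for every $j$.*

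*Proof.* We repeat the proof of Theorem 7.3. Its affine normalisation of $u$ does not affect prices. Add to $\Psi$ the entries $m_j(g(\xi(y_j))-c_j)$, with target zero.

Split main atom $j$ into finitely many atoms with the same coordinates $W_i$, so that $\zeta_j$ is distributed according to a finitely supported probability measure $\nu_j$. The first three lines of (7.4) are unchanged. The fourth becomes
$$\mathbb E\big[m_j\big(\xi(y_j),\ g(\xi(y_j))-c_j\big)\big]\to N'_j\int\big(\zeta,\ g(\zeta)-c_j\big)\,\nu_j(d\zeta).$$
Since $c_j$ is strictly arbitrage-free, these integrals fill a neighbourhood of zero as $\nu_j$ varies. Step 3 therefore goes through, and Lemma 8.1 identifies the prices. ∎

**Remark.** Auxiliary assets remove the independence assumption. Suppose data in $\mathbb R^d$ satisfy $\sigma_{ij}>0$ for $i\ne j$. Append $n$ assets, and let the $j$-th strategy hold a small quantity $\eta>0$ of the $j$-th new asset and none of the other new ones. Adjust $M_j$ so that $|\pi_j|M_j$ is unchanged.

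The new strategies are linearly independent, and the strict inequalities persist for small $\eta$. We may take $\xi$ to be the projection onto the original assets. The positions in those assets, the values, the sensitivities and the prices of options on those assets are then all matched exactly. The auxiliary assets may have very large increments.

For the comparison between the baseline and one positive radius, no auxiliary assets are needed when $p<\infty$.

**Theorem 8.3.** *Let $p<\infty$, $d=1$, $\delta>0$ and $0<\pi_2<p\,\pi_1$. Let $g:\mathbb R\to\mathbb R^K$ be Lipschitz, and let $c_1,c_2$ be strictly arbitrage-free. There is a smooth market with $\pi^\star=\pi_1$ and $\pi^\star_\delta=\pi_2$ in which the Davis prices of $g$ are $c_1$ at radius $0$ and $c_2$ at radius $\delta$.*

*Proof.* Put $G_i(y)=(y,g(y)-c_i)$. Choose a finite set $F\subset\mathbb R$ such that $0$ is interior to the convex hull of $G_i(F)$ for $i=1,2$. Fix $\eta\in(\pi_2/p,\pi_1)$. For large $R>\delta$, take
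$$\bar u(w)=\min(w,\eta R),\qquad t_1=0,\qquad t_2=\pi_2R,\qquad N=(\delta/R)^p.$$
We use the moment map and target
$$\Psi=\big(m_1G_1(y_1),\ m_2^q,\ m_2G_2(y_2)\big),\qquad z=(0,N,0).$$

By (7.2), $m_1$ drops from $1$ to $0$ where $\pi_1x=\eta R$, and $m_2$ does so where $\pi_2x=\eta R+\pi_2R/q$. For large $R$ we therefore have three families of regular points:

- on $F$, $m_1=1$ and $y_1=x$;
- on $R+F$, $m_1=0$, $m_2=1$ and $y_2=x-R$;
- far to the right, $\Psi=0$.

Suppose that $\langle(h_1,\lambda,h_2),\Psi(x)-z\rangle\ge0$ at all regular points. The third family gives $\lambda\le0$. The second gives $\lambda(1-N)+\langle h_2,G_2(y)\rangle\ge0$ for all $y\in F$, so $h_2=0$ and $\lambda=0$. The first then gives $h_1=0$.

Hence $z$ is interior to $\mathcal C(\bar u)$. Lemmas 7.2, 7.1 and 8.1 yield the market, and the second radius is $t_2N^{1/p}/\pi_2=\delta$. ∎

## Appendix A. Proof of Lemma 2.2

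*Step 1: Existence.* Let
$$J(\delta,\pi)=\inf\mathbb E[u(\langle X-\delta Z,\pi\rangle)],$$
where the infimum runs over pairs $(X,Z)$ with $X\sim\mathbb P$ and $\|Z\|_p\le1$. By Assumption 2.1 and Hölder's inequality, these expectations have gradients in $(\delta,\pi)$ which are bounded on bounded sets, uniformly in $(X,Z)$. So $J$ is continuous, and it is concave in $\pi$.

If $|\pi_n|\to\infty$ and $\pi_n/|\pi_n|\to e$, then $u(\langle X,\pi_n\rangle)\to-\infty$ on the event $\{\langle X,e\rangle<0\}$. This event has positive probability and $u$ is bounded above. Hence $J(\delta,\pi)\le J(0,\pi)\to-\infty$ as $|\pi|\to\infty$. Maximisers therefore exist and are bounded locally in $\delta$, and $V$ is continuous.

*Step 2: Saddle pairs.* We use the minimax theorem of Fan (1953) in the following form. Let $f$ be a real function on a product $\mathcal K\times\mathcal A$ of convex sets, with $\mathcal K$ compact Hausdorff. If $f$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_{\mathcal K}\sup_{\mathcal A}f=\sup_{\mathcal A}\min_{\mathcal K}f$.

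Taking $\mathcal K=B_\delta(\mathbb P)$ gives a saddle pair. For any saddle pair $(X,Y)$ and any maximiser $\pi$ of $J(\delta,\cdot)$,
$$V(\delta)=J(\delta,\pi)\le\mathbb E[u(\langle Y,\pi\rangle)]\le V(\delta).$$
So $\pi$ is optimal against $Y$, and its first-order condition is the inequality in (2.2).

Likewise $Y$ is a worst case for $\pi$. Let $\|Z\|_p\le\delta$. Differentiating along the segment from $X-Y$ to $Z$ gives
$$\mathbb E[m\langle\pi,X-Y\rangle]\ge\mathbb E[m\langle\pi,Z\rangle].$$
The supremum of the right side is $\delta|\pi|\,\|m\|_q$. Since $m>0$, for $\pi\ne0$ the equality case of Hölder's inequality gives the identity in (2.2).

*Step 3: Uniqueness.* If the maximiser were not unique, concavity would give two distinct non-zero maximisers $\pi$ and $\pi'$. Both are optimal against $Y$, so strict concavity of $u$ yields $\langle Y,\pi-\pi'\rangle=0$ almost surely. For $\delta=0$ this contradicts item 2 of Assumption 2.1.

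For $\delta>0$, the identity in (2.2) shows that $\pi$ and $\pi'$ have the same direction $e$. Then $\langle Y,e\rangle=0$, so $m$ is constant and $\langle X,e\rangle=\delta$ almost surely. This again contradicts item 2.

Uniqueness and local boundedness imply that $\delta\mapsto\pi^\star_\delta$ is continuous. Finally, if $\pi^\star_\delta=0$ and $\delta'>\delta$, then $u(0)\le V(\delta')\le V(\delta)=u(0)$, so $\pi^\star_{\delta'}=0$. This gives the form of $I$. ∎
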